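\documentclass[a4paper,11pt]{article}
\usepackage[left=3cm,top=3cm,right=3cm,bottom=4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\AP}{\mathrm{AP}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\curl}{curl}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{The Sign of the Erlang A Error in a Call Center Model with Redials and Reconnects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Customers of a call center call back after abandoning (redials) and after being served (reconnects). A convenient way to evaluate such a center is to insert the total arrival rate into the Erlang A formula, although the total arrival process is not Poisson. We ask in which direction this errs. We consider the stationary model with constant parameters and exponential service, patience and call-back times. Abandoned customers return with probability $p<1$ at rate $\delta_{RD}$, and served customers with probability $q<1$ at rate $\delta_{RC}$. We show that the Erlang A abandonment probability is a lower bound on the true one, for all arrival, service and patience rates and all numbers of agents, if and only if $p\ge q$ and $p\delta_{RD}\ge q\delta_{RC}$. It is always an upper bound if and only if both inequalities are reversed. In these two cases the waiting times are ordered in the increasing convex sense as well. The results hold both for the exact total arrival rate and for its fluid approximation. They follow from an exact formula for the covariance between the arrival rate and the number of calls present.
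\end{abstract}

\section{Introduction}
A considerable share of the calls offered to a call center comes from customers who have called before. Some of them gave up waiting and try again. Others spoke to an agent and need a second conversation. \citet{ding} call these attempts \emph{redials} and \emph{reconnects}, and they propose a two-step method for a center that has both. A fluid model first gives the total arrival rate. This rate is then inserted into the Erlang A ($M/M/s+M$) formula to obtain the service level (SL) and the abandonment probability (AP). They point out that the second step is an approximation, since the total arrival process need not be Poisson, and they assess it by simulation.

For a manager who has promised a certain AP, the direction of the error matters. A formula that overestimates the AP can be used safely, while one that underestimates it leads to missed targets. The direction is not obvious here, because the two kinds of call-backs pull in opposite ways. Abandonments occur only during congestion, so a quick redial tends to arrive in a busy period. Service completions cannot speed up once all agents are busy, so reconnects are underrepresented in such periods.

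This leads to the question studied in this paper: ``For which call-back behaviors does the Erlang A formula always err on the same side?'' We give a complete answer for the AP in the stationary model of \citet{ding}, in which all durations are exponential and the parameters are constant. The formula never overestimates the AP, whatever the load, the service rate, the patience rate and the number of agents, exactly when for every $t$ an abandoned customer is at least as likely as a served customer to have called back within $t$ time units. It never underestimates the AP exactly when the opposite holds for every $t$. For all other call-back behaviors, errors of both signs occur. The same condition decides whether arriving calls always see more or always see less congestion than a time average, and it orders the waiting times in the increasing convex sense.

Treating repeated calls as a Poisson stream goes back to \citet{cohen}. \citet{janssen} and \citet{mathijsen} use this idea to dimension many-server systems with slow retrials. The work closest to ours is \citet{greenberg}. They approximate a finite-capacity queue, in which blocked customers may return, by assuming that returning customers see time averages, and they obtain an upper bound on its performance. In their model only unsuccessful customers return. At the other extreme, if customers return only after service and never abandon, one obtains the Erlang-R model of \citet{yomtov}, whose stationary distribution has product form. \citet{daw} extend the model of \citet{ding} and find, in a fluid analysis, that Erlang A staffing is too low when the feedback from abandonments to the call volume is ignored. The error that we study remains after the volume has been matched exactly. Finally, \citet{rolski} shows that an exogenous random arrival rate increases the mean delay of a single-server queue. In our model the arrival rate is driven by the queue itself, and its fluctuations can also decrease delays. We are not aware of an earlier result on the sign of the error when both kinds of call-backs are present.

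Our proof starts from the fact that the difference between arrival averages and time averages is a covariance with the arrival rate (see \citet{melamed}). We evaluate this covariance by commuting the generator with discrete derivatives. Such commutation relations are developed for birth--death processes by \citet{chafai}, and their use for covariances is in the spirit of \citet{helffer}. Our process is in general not reversible, and its stationary distribution is unknown. However, only two of its five types of transitions fail to commute, namely abandonments and service completions. This reduces the problem to the sign of the solution of a small linear differential equation.

Section~\ref{sec:model} describes the model. Section~\ref{sec:cov} gives the covariance formula and determines its sign, and Section~\ref{sec:check} checks the formula in an example that can be solved by hand. The consequences for the Erlang A formula are stated in Section~\ref{sec:erlang}. The proofs are in the appendices.

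\section{Model description}\label{sec:model}
Fresh calls arrive in a Poisson stream of rate $\lambda$ at a center with $s\ge1$ agents and an unlimited first-come first-served queue. Service times are exponential with rate $\mu$, and every waiting customer abandons at rate $\theta$. An abandoning customer joins the redial orbit with probability $p$ and calls again after an exponential time with rate $\delta_{RD}$. A served customer joins the reconnect orbit with probability $q$ and calls again after an exponential time with rate $\delta_{RC}$. All other customers leave. All durations and decisions are independent, all rates are positive, and $p,q\in[0,1)$.

Let $Z_Q(t)$ be the number of calls waiting or in service, and let $Z_{RD}(t)$ and $Z_{RC}(t)$ be the sizes of the orbits. Then $\Z(t)=(Z_Q(t),Z_{RD}(t),Z_{RC}(t))^T$ is a Markov process on $\mathbb Z_+^3$. We write $|z|$ for the sum of the coordinates of $z$.

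\begin{lemma}\label{lem:moments}
The process has a unique stationary distribution $\pi$. There is a constant $c>0$, not depending on $\lambda$ and $s$, such that a vector $\Z$ with distribution $\pi$ satisfies $\E\binom{|\Z|}{n}\le(\lambda/c)^n/n!$ for all $n\ge1$.
\end{lemma}
\begin{proof}
See Appendix A.2.
\end{proof}

Random variables without a time argument are stationary. The total arrival rate and its mean are
\[
\Lambda:=\lambda+\delta_{RD}Z_{RD}+\delta_{RC}Z_{RC},\qquad \bar\Lambda:=\E\Lambda .
\]
Performance is measured over all calls, whether fresh or repeated. The number $\hat Z_Q$ of calls found by an arriving call has distribution $\p(\hat Z_Q=x)=\E[\Lambda;Z_Q=x]/\bar\Lambda$. We denote by $W$ the time that this call waits until it is answered or abandons. The abandonment probability is $\AP:=\theta\,\E(Z_Q-s)^+/\bar\Lambda$.

\begin{definition}
We say that \emph{redials dominate} if
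\begin{equation}\label{eq:dom}
p\,(1-e^{-\delta_{RD}t})\ge q\,(1-e^{-\delta_{RC}t})\qquad\text{for all }t\ge0,
\end{equation}
and that \emph{reconnects dominate} if the reverse inequality holds for all $t\ge0$.
\end{definition}

This condition depends only on the signs of
\[
\kappa:=p\delta_{RD}-q\delta_{RC},\qquad \gamma:=(p-q)\,\delta_{RD}\delta_{RC}.
\]
Indeed, letting $t\to0$ and $t\to\infty$ in \eqref{eq:dom} gives $\kappa,\gamma\ge0$. Conversely, \eqref{eq:dom} follows from $\gamma\ge0$ if $\delta_{RD}\ge\delta_{RC}$. Otherwise it follows from $\kappa\ge0$, because $(1-e^{-yt})/y$ is decreasing in $y$. So redials dominate if and only if $\kappa,\gamma\ge0$, and reconnects dominate if and only if $\kappa,\gamma\le0$.

\section{What arriving calls see}\label{sec:cov}
In this section we compare $\hat Z_Q$ with $Z_Q$. By the definition of $\hat Z_Q$,
\begin{equation}\label{eq:Gamma}
\Gamma(k):=\Cov\bigl(\Lambda,1_{\{Z_Q>k\}}\bigr)=\bar\Lambda\,\bigl(\p(\hat Z_Q>k)-\p(Z_Q>k)\bigr),\qquad k\ge0 .
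\end{equation}
We first derive a formula for such covariances and then determine their sign.

\subsection{Covariance formula}
We number the coordinates $Q,RD,RC$ by $0,1,2$, with unit vectors $e_0,e_1,e_2$. Accordingly, $(p_1,p_2):=(p,q)$, $(\delta_1,\delta_2):=(\delta_{RD},\delta_{RC})$, and
\[
\delta:=(0,\delta_1,\delta_2)^T,\qquad a_i:=e_0-p_ie_i\quad(i=1,2).
\]
With $x$ calls present, abandonments occur at rate $r_1(x):=\theta(x-s)^+$ and service completions at rate $r_2(x):=\mu\min\{x,s\}$. The increments $m_i(x):=r_i(x+1)-r_i(x)$ are $m_1(x)=\theta1_{\{x\ge s\}}$ and $m_2(x)=\mu1_{\{x<s\}}$. We put $r:=r_1+r_2$, $m:=m_1+m_2$, and
\[
M(x):=\begin{pmatrix}-m(x)&p_1m_1(x)&p_2m_2(x)\\ \delta_1&-\delta_1&0\\ \delta_2&0&-\delta_2\end{pmatrix}.
\]
This is the rate matrix of one extra customer of lowest priority when $x$ other calls are present.

Consider the following linear equations for a vector $w(\tau)\in\mathbb R^3$ and an antisymmetric $3\times3$ matrix $\Omega(\tau)$:
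\begin{equation}\label{eq:ode}
w'=Mw,\qquad \Omega'=M\Omega+\Omega M^T+w\delta^T-\delta w^T,\qquad w(0)=e_0,\quad\Omega(0)=0 .
\end{equation}
Given a sample path and a time $t$, we solve \eqref{eq:ode} on $[0,t]$ along the reversed path, that is, with $M=M(Z_Q(t-\tau))$ at time $\tau$. We then set
\[
F_t:=a_1^T\,\Omega(t)\,a_2 .
\]
We write $\E_z$ for the expectation when $\Z(0)=z$.

\begin{theorem}\label{thm:cov}
Let $\phi:\mathbb Z_+\to\mathbb R$ grow at most polynomially, and let $\Delta\phi(x):=\phi(x+1)-\phi(x)$. Then
\begin{equation}\label{eq:cov}
\Cov\bigl(\Lambda,\phi(Z_Q)\bigr)=s\mu\theta\sum_{z:\,z_0\ge s-1}\pi(z+2e_0)\;\E_z\int_0^\infty F_t\,\Delta\phi(Z_Q(t))\,dt .
\end{equation}
Moreover, $|F_t|\le c'e^{-ct}$, with positive constants that do not depend on $\lambda$, $s$ or the path.
\end{theorem}
\begin{proof}
See Appendix A.3.
\end{proof}

The factor $s\mu\theta$ comes from the identity
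\begin{equation}\label{eq:swap}
r_1(x)r_2(x-1)-r_2(x)r_1(x-1)=s\mu\theta\,1_{\{x>s\}},\qquad x\ge1 .
\end{equation}
It compares an abandonment followed by a service completion with the same two events in the other order. The state $z$ in \eqref{eq:cov} is what these two departing customers leave behind.

\subsection{Sign of the covariance}
Equation~\eqref{eq:cov} still contains the unknown distribution $\pi$ and an average over sample paths. Neither affects the sign, because under dominance $F_t$ has the same sign on every path. Let $\beta:=\max\{\mu,\theta\}+\delta_1+\delta_2$.

\begin{lemma}\label{lem:sign}
If redials dominate, then on every path
\[
F_t\ge\bigl(\kappa t+\tfrac12\gamma t^2\bigr)e^{-\beta t},\qquad t\ge0 .
\]
If reconnects dominate, then the reverse inequality holds.
\end{lemma}
\begin{proof}
See Appendix A.4.
\end{proof}

\begin{corollary}\label{cor:sign}
If redials dominate, then $\Gamma(k)\ge0$ for all $k\ge0$, and
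\begin{equation}\label{eq:size}
\Cov(\Lambda,Z_Q)\ge s\mu\theta\,\p(Z_Q>s)\Bigl(\frac{\kappa}{\beta^2}+\frac{\gamma}{\beta^3}\Bigr).
\end{equation}
If reconnects dominate, then the inequalities for $\Gamma(k)$ and $\Cov(\Lambda,Z_Q)$ are reversed. In both cases $\Gamma(k)\ne0$ for all $k$, unless $\kappa=\gamma=0$.
\end{corollary}
\begin{proof}
Take $\phi(x)=1_{\{x>k\}}$ and $\phi(x)=x$ in \eqref{eq:cov}, and apply Lemma~\ref{lem:sign}. For the last claim, note that $\pi((s+1)e_0)>0$ and that $\p_z(Z_Q(t)=k)>0$ for $t>0$.
\end{proof}

Inequality~\eqref{eq:size} shows that the effect is not confined to small centers. For example, if $\mu=\theta$, then the Erlang A model predicts a Poisson distribution for $Z_Q$. By Equation~\eqref{eq:cross} in the appendix, we have in fact $\Var Z_Q-\E Z_Q=\Cov(\Lambda,Z_Q)/\mu$. Under either form of dominance with $(\kappa,\gamma)\ne(0,0)$, the absolute value of this difference is at least a positive constant times $s\,\p(Z_Q>s)$.

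\section{Validation of the covariance formula}\label{sec:check}
As an independent check, which is not used in the proofs, we compute both sides of \eqref{eq:cov} in light traffic. Take $s=\mu=\theta=1$, $p=q=1/2$, $\delta_{RD}=2$ and $\delta_{RC}=1$, and let $\lambda\to0$. Then $\bar\Lambda=2\lambda$, $\pi(e_0)\sim\bar\Lambda$ and $\pi(e_2)\sim\bar\Lambda/2$. For states with two customers, let $y_{ijk}:=\lim\pi(i,j,k)/\bar\Lambda^2$. The balance equations give $y_{020}=0$ and
\begin{gather*}
2y_{200}=\tfrac12+2y_{110}+y_{101},\qquad 3y_{110}=\tfrac12y_{200}+y_{011},\qquad 3y_{011}=\tfrac12y_{110},\\
2y_{101}=\tfrac14+\tfrac12y_{200}+2y_{011}+2y_{002},\qquad 2y_{002}=\tfrac12y_{101}.
\end{gather*}
Hence $y_{200}=34/65$, $y_{110}=6/65$ and $y_{101}=47/130$, so that
\[
\Gamma(0)/\bar\Lambda^2\to2y_{110}+y_{101}-\tfrac12=3/65 .
\]
On the right-hand side of \eqref{eq:cov}, only $z=0$ and the path $Z_Q\equiv0$ contribute in the limit. For this path, Equations~\eqref{eq:hat} in the appendix give $\int_0^\infty F_t\,dt=3/34$. The formula therefore predicts $y_{200}\cdot3/34=3/65$ as well.

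\section{Erlang A approximation}\label{sec:erlang}
Let $\AP^a(\nu)$ and $W^a(\nu)$ be the abandonment probability and the waiting time in the stationary Erlang A model with arrival rate $\nu$ and the same $s$, $\mu$ and $\theta$. We consider two choices of $\nu$. The first is the exact rate $\bar\Lambda$, which can be measured in an operating center. The second is the total arrival rate at the stationary point of the fluid model of \citet{ding}, which is
\begin{equation}\label{eq:fluid}
\Lambda^{fl}=\frac{\lambda+(p-q)\,\alpha^{fl}}{1-q},\qquad \alpha^{fl}:=\frac{\bigl(\lambda-(1-q)s\mu\bigr)^+}{1-p}.
\end{equation}
Here $\alpha^{fl}$ is the fluid abandonment rate. The following theorem is our main result.

\begin{theorem}\label{thm:main}
Fix $p,q\in[0,1)$ and $\delta_{RD},\delta_{RC}>0$, and let $\nu$ stand either for $\bar\Lambda$ or for $\Lambda^{fl}$. The following statements are equivalent.
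\begin{enumerate}[(i)]
\item Redials dominate, that is, $p\ge q$ and $p\delta_{RD}\ge q\delta_{RC}$.
\item For all $\lambda,\mu,\theta,s$ and $k$, we have $\p(\hat Z_Q>k)\ge\p(Z_Q>k)$.
\item For all $\lambda,\mu,\theta,s$ and all $t\in[0,\infty)$, we have $\E(W-t)^+\ge\E(W^a(\nu)-t)^+$.
\item For all $\lambda,\mu,\theta,s$, we have $\AP\ge\AP^a(\nu)$.
\end{enumerate}
The equivalence also holds with ``reconnects'' in place of ``redials'' and $\le$ in place of $\ge$. Under either form of dominance, the inequalities in (ii)--(iv) are strict (for $k\in\mathbb Z_+$), unless $\kappa=\gamma=0$.
\end{theorem}
\begin{proof}
See Appendix A.5.
\end{proof}

Table~\ref{tab} summarizes the result. If $\kappa=\gamma=0$, the two orbits can be merged and the model is a network of the type studied by \citet{jackson}, so exactness in this case is classical. The theorem shows that there is no other call-back behavior for which the formula is always exact.

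\begin{table}[ht]
\centering
\begin{tabular}{@{}ll@{}}
\toprule
Call-back behavior & Erlang A value of the AP\\
\midrule
$\kappa,\gamma\ge0$, not both zero & always too low\\
$\kappa,\gamma\le0$, not both zero & always too high\\
$\kappa=\gamma=0$ & always exact\\
$\kappa\gamma<0$ & too low for some $\lambda,\mu,\theta,s$ and too high for others\\
\bottomrule
\end{tabular}
\caption{Sign of the error in stationarity, for $\nu=\bar\Lambda$ and for $\nu=\Lambda^{fl}$.}\label{tab}
\end{table}

In particular, the formula is optimistic in a center with only redials, and conservative in a center with only reconnects. If $p=q>0$, the fluid rate is exact, but the Erlang A formula is not, unless $\delta_{RD}=\delta_{RC}$. The faster orbit then decides the sign.

The theorem also applies to staffing. Suppose that we choose the smallest $s$ for which $\AP^a(\nu)$ meets a given target, recomputing $\nu$ for each $s$. If reconnects dominate, then this number of agents meets the target in the original model. If redials dominate, then no smaller number does.

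Two limitations should be noted. First, statement (iii) compares the integrals $\int_t^\infty\p(W>y)\,dy$, and hence the means of all increasing convex waiting costs. It makes no claim about the SL at one fixed threshold. Second, the theorem concerns stationarity. Redials dominate for the parameters $p=0.5$, $q=0.1$, $\delta_{RD}=0.05$ and $\delta_{RC}=0.01$ of \citet{ding}. Their Table~3, which shows small errors of both signs, is based on simulations of a finite day with a changing arrival rate, and is not covered.

\section{Conclusion}
We have determined for which call-back behaviors the Erlang A formula, with the exact or the fluid total arrival rate, is always a bound on the stationary AP of the Markovian call center with redials and reconnects. It suffices to compare $p$ with $q$ and $p\delta_{RD}$ with $q\delta_{RC}$. No assumption on the load or on the size of the center is needed.

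Several questions remain open. First, when $\kappa\gamma<0$, our proof gives the sign of the error only in certain light-traffic cases, and it would be useful to know where the sign changes. Second, the bounds are one-sided, and a sharp bound on the other side would give an interval for the required number of agents. Third, condition \eqref{eq:dom} makes sense for general call-back time distributions, but our proof uses exponential ones, and we do not know how far the result extends.

\section*{Appendices}
\subsection*{Appendix A.1: Notations}
For a function $f$ on $\mathbb Z_+^3$, let $D_jf(z):=f(z+e_j)-f(z)$ and $Df:=(D_0f,D_1f,D_2f)^T$. For $\omega:\mathbb Z_+^3\to\mathbb R^3$, let $\curl\omega$ be the antisymmetric matrix with entries $D_j\omega_k-D_k\omega_j$. We have $\curl\omega=0$ if and only if $\omega=Df$ for some $f$. Functions of $x$, such as $M$ and $\phi$, are regarded as functions of $z$ through $x=z_0$. Scalar operators act entrywise on vectors and matrices.

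To each of the five types of transitions we attach an operator $A_n$ and a vector $\xi_n$. For $i=1,2$,
\begin{align*}
A_0f(z)&:=\lambda f(z),&\xi_0&:=e_0&&\text{(fresh calls)},\\
A_if(z)&:=r_i(z_0)f(z-e_0),&\xi_i&:=-a_i&&\text{(abandonments, services)},\\
A_{2+i}f(z)&:=\delta_iz_if(z-e_i),&\xi_{2+i}&:=e_0-e_i&&\text{(redials, reconnects)}.
\end{align*}
Terms with a zero rate are zero. Let
\[
\mathcal A\omega:=\sum_{n=0}^4A_n(\xi_n^T\omega).
\]
Then the generator of $\Z(\cdot)$ is $L=\mathcal AD$. For instance, a departure of type $i$ contributes
\[
r_i(z_0)\bigl[p_if(z-e_0+e_i)+(1-p_i)f(z-e_0)-f(z)\bigr]=A_i(p_iD_if-D_0f)(z).
\]
Write $[S,T]:=ST-TS$. Direct substitution and \eqref{eq:swap} show that the operators $D_j$ and $A_n$ all commute with each other, except that
\begin{equation}\label{eq:comm}
[D_0,A_i]=m_i,\qquad [D_i,A_{2+i}]=\delta_i,\qquad [A_1,A_2]f(z)=s\mu\theta\,1_{\{z_0>s\}}f(z-2e_0).
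\end{equation}

Finally, choose $\eta>1$ with $\eta\max\{p,q\}<1$, and put $v:=(1,\eta,\eta)^T$ and
\[
c:=\min\bigl\{\min\{\mu,\theta\}(1-\eta\max\{p,q\}),\ \min\{\delta_1,\delta_2\}(1-1/\eta)\bigr\}.
\]
Then $M(x)v\le-cv$ componentwise for every $x$. The off-diagonal entries of $M(x)$ are nonnegative, so
\begin{equation}\label{eq:decay}
e^{tM(x)}\ge0,\qquad e^{tM(x)}v\le e^{-ct}v,\qquad t\ge0 .
\end{equation}

\subsection*{Appendix A.2: Proof of Lemma~\ref{lem:moments}}
\begin{proof}
The number $|\Z(t)|$ is at most $|\Z(0)|$ plus the number of fresh calls up to time $t$. So the process does not explode, and Dynkin's formula holds for functions of polynomial growth.

Give each customer in position $j$ the weight $v_j$, and let $f_n(z)$ be the $n$th elementary symmetric polynomial in the weights of the $|z|$ customers, with $f_0=1$. Then
\[
f_n(z)\ge\binom{|z|}{n},\qquad D_jf_n=v_jf_{n-1},\qquad \sum_jz_jv_jf_{n-1}(z-e_j)=nf_n(z).
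\]
Since $r(x)\ge\min\{\mu,\theta\}x$, the choice of $c$ gives
\[
Lf_n=\sum_{j=0}^4(\xi_j^Tv)A_jf_{n-1}\le\lambda f_{n-1}-cnf_n .
\]
The empty state can be reached from every state. Foster's criterion with $f_1$ therefore gives a unique stationary distribution. Induction on $n$ gives $\E_0f_n(\Z(t))\le(\lambda/c)^n/n!$ for all $t$, and Fatou's lemma completes the proof.
\end{proof}

In particular, $\pi$ has finite moments of all orders, and $\pi(Lf)=0$ for every $f$ of polynomial growth.

\subsection*{Appendix A.3: Proof of Theorem~\ref{thm:cov}}
We use the Feynman--Kac formula in the following form. Let $K(x)$ be a bounded family of square matrices, and define $\Phi$ by $\Phi'(t)=\Phi(t)K(Z_Q(t))$ and $\Phi(0)=I$. Call $K$ \emph{stable} if $\|\Phi(t)\|\le c'e^{-ct}$ on all paths, for some constant $c'$. If $K$ is stable and $g$ has polynomial growth, then
\begin{equation}\label{eq:FK}
f(z)=\E_z\int_0^\infty\Phi(t)g(\Z(t))\,dt
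\end{equation}
is the unique solution of $-(L+K)f=g$ of polynomial growth. Indeed, \eqref{eq:FK} has polynomial growth by the bound on $|\Z(t)|$ above, and conditioning on the first jump shows that it is a solution. Conversely, for any solution $f$ of polynomial growth, $\Phi(t)f(\Z(t))+\int_0^t\Phi(y)g(\Z(y))\,dy$ is a martingale. Taking expectations and letting $t\to\infty$ gives \eqref{eq:FK}.

By \eqref{eq:decay}, $M$ is stable. So is the map $\Omega\mapsto M\Omega+\Omega M^T$, whose propagator is $\Omega\mapsto\Phi\Omega\Phi^T$ and decays at rate $2c$. (On antisymmetric matrices this map is the second additive compound of $M$; see \citet{muldowney}.) By variation of constants, the map
\[
K(x)(w,\Omega):=\bigl(M(x)w,\ M(x)\Omega+\Omega M(x)^T+w\delta^T-\delta w^T\bigr)
\]
is stable too, with constants independent of $\lambda$ and $s$. Its propagator $\Phi(t)$ is a product of matrix exponentials in which the latest factor stands on the right. Hence $\Phi(t)(e_0,0)$ is the value at time $t$ of the solution of \eqref{eq:ode} along the reversed path. This proves the bound on $F_t$.

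\begin{proof}[Proof of \eqref{eq:cov}]
\emph{Step 1: commutation identities.} The first two relations in \eqref{eq:comm} say that $\sum_n[D_j,A_n](\xi_n^T\omega)=(M\omega)_j$. Also, $\xi_n^TD_j\omega=\xi_n^TD\omega_j+((\curl\omega)\xi_n)_j$. Therefore
\begin{equation}\label{eq:DA}
D\mathcal A\omega=(L+M)\omega+\sum_nA_n\bigl((\curl\omega)\,\xi_n\bigr).
\end{equation}
For $\omega=Df$ this becomes
\begin{equation}\label{eq:DL}
DLf=(L+M)Df .
\end{equation}
Next, apply $\mathcal A$ to \eqref{eq:DA}. The last term becomes $\sum_{n',n}A_{n'}A_n(\xi_{n'}^T(\curl\omega)\xi_n)$. As $\curl\omega$ is antisymmetric, the diagonal terms vanish and the terms of each commuting pair cancel. Only the pair $A_1,A_2$ remains, so
\begin{equation}\label{eq:LA}
L\mathcal A\omega=\mathcal A(L+M)\omega+[A_1,A_2]\bigl(a_1^T(\curl\omega)\,a_2\bigr).
\end{equation}
Finally, let $U_{jk}:=D_j\omega_k$. By \eqref{eq:DL} and the product rule for differences,
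\[
D_j\bigl((L+M)\omega\bigr)_k=(LU+MU+UM^T)_{jk}+\sum_l(D_jM_{kl})\,\omega_l(\cdot+e_j).
\]
Only row $0$ of $M$ depends on the state, and only through $z_0$. So the last sum vanishes unless $j=k=0$. Subtracting the transpose yields
\begin{equation}\label{eq:curl}
\curl\bigl((L+M)\omega\bigr)=L\curl\omega+M\curl\omega+(\curl\omega)M^T .
\end{equation}

\emph{Step 2: two auxiliary equations.} Let $\psi$ be the solution of $-(L+M)\psi=D\phi$ of polynomial growth. By \eqref{eq:curl}, $\curl\psi$ solves a homogeneous equation with a stable matrix, so it is zero. Thus $\psi=Dh$ for a function $h$ of polynomial growth. By \eqref{eq:DL}, $Lh+\phi$ is constant, and integration with respect to $\pi$ gives
\[
-Lh=\phi-\pi(\phi).
\]
Now let $\omega$ be the solution of $-(L+M)\omega=h\delta$ of polynomial growth. We have $\curl(h\delta)=\psi\delta^T-\delta\psi^T$ and $D\phi=(\Delta\phi)e_0$. So \eqref{eq:curl} shows that
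\[
-(L+K)(\psi,\curl\omega)=(\Delta\phi)\,(e_0,0).
\]
It follows from \eqref{eq:FK} that
\begin{equation}\label{eq:rep}
a_1^T(\curl\omega)(z)\,a_2=\E_z\int_0^\infty F_t\,\Delta\phi(Z_Q(t))\,dt .
\end{equation}

\emph{Step 3: integration with respect to $\pi$.} Let $R:=A_3+A_4$. By \eqref{eq:comm}, $R$ commutes with every $A_n$, and $DRh=RDh+h\delta$. Applying $\mathcal A$ gives $LRh=RLh+\mathcal A(h\delta)$. On functions of $z_0$ alone, $R$ is multiplication by $\delta_1z_1+\delta_2z_2$. Hence
\[
\pi\bigl(\mathcal A(h\delta)\bigr)=\pi\bigl(R(\phi-\pi(\phi))\bigr)=\Cov\bigl(\Lambda,\phi(Z_Q)\bigr).
\]
On the other hand, integrating \eqref{eq:LA} gives
\[
\pi\bigl(\mathcal A(h\delta)\bigr)=\pi\bigl([A_1,A_2](a_1^T(\curl\omega)\,a_2)\bigr).
\]
By \eqref{eq:comm} and \eqref{eq:rep}, this is the right-hand side of \eqref{eq:cov}.
\end{proof}

\subsection*{Appendix A.4: Proof of Lemma~\ref{lem:sign}}
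\begin{proof}
We prove the bound for $F(\tau):=a_1^T\Omega(\tau)a_2$ when $m_1$ and $m_2$ in \eqref{eq:ode} are arbitrary nonnegative piecewise constant functions of $\tau$ with $m=m_1+m_2\le\max\{\mu,\theta\}$. Interchanging the labels $1$ and $2$ preserves this class of equations and changes the signs of $F$, $\kappa$ and $\gamma$. So we may assume that $\kappa,\gamma\ge0$.

Let $k_i:=p_i\delta_i$ and $l_i:=(1-p_i)\delta_i$. Then
\[
\kappa=k_1-k_2,\qquad \gamma=k_1l_2-k_2l_1=k_1\delta_2-k_2\delta_1 .
\]
Put $u:=w_0$, $b_i:=p_iw_i$, $B:=p_1\Omega_{01}$, $C:=p_2\Omega_{20}$ and $G:=p_1p_2\Omega_{21}$. Then $F=B+C-G$, and \eqref{eq:ode} gives
\begin{equation}\label{eq:scalar}
\begin{aligned}
u'&=-mu+m_1b_1+m_2b_2,\\
b_i'&=-\delta_ib_i+k_iu,\\
B'&=-(m+\delta_1)B+m_2G+k_1u,\\
C'&=-(m+\delta_2)C+m_1G-k_2u,\\
G'&=-(\delta_1+\delta_2)G+k_2B+k_1C+k_1b_2-k_2b_1 .
\end{aligned}
\end{equation}
Initially $u=1$ and the other variables are zero. This system has off-diagonal coefficients of both signs. We embed it in a larger system that has no negative ones. For $i=1,2$, define
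\begin{align*}
C_i&:=l_iC+k_i(u-b_2),&H&:=l_2B+k_2b_1,\\
G_i&:=l_iG+k_i(b_1-b_2),&J&:=C_1+H-k_2u .
\end{align*}
Rearranging \eqref{eq:scalar}, and using $B=F+G-C$ in the last line, we find
\begin{align*}
(u-b_2)'&=-(m+\delta_2)(u-b_2)+m_1(b_1-b_2)+l_2u,\\
(b_1-b_2)'&=-(\delta_1+l_2)(b_1-b_2)+\kappa(u-b_2)+l_2b_1-l_1b_2,\\
G'&=-(\delta_1+l_2)G+\kappa C+k_2F+k_1b_2-k_2b_1 .
\end{align*}
With $d:=\max\{\delta_1,\delta_2\}$, linear combinations of these equations and \eqref{eq:scalar} give
\begin{align*}
C_1'&=-(m+\delta_2)C_1+m_1G_1+\gamma u,\\
C_2'&=-(m+\delta_2)C_2+m_1G_2,\\
G_i'&=-(\delta_1+l_2)G_i+\kappa C_i+l_ik_2F+\gamma b_i,\\
H'&=-(m+\delta_1)H+m_2G_2+k_2(m_1b_1+m_2b_2)+k_1\delta_2u,\\
J'&=-(m+d)J+(d-\delta_2)C_1+(d-\delta_1)H+m_1G_1+m_2G_2+(\gamma+k_1\delta_2-k_2d)u,\\
F'&=-(m+\delta_1+\delta_2)F+J .
\end{align*}
The number $k_1\delta_2-k_2d$ equals $\gamma$ if $d=\delta_1$, and $\kappa\delta_2$ if $d=\delta_2$. So it is nonnegative.

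Hence $(u,b_1,b_2,C_1,C_2,G_1,G_2,H,J,F)$ solves a linear system whose off-diagonal coefficients are all nonnegative. The initial values are $u=1$, $C_i=k_i$, $J=\kappa$, and zero otherwise. The exponential of a matrix with nonnegative off-diagonal entries is nonnegative, so all ten variables stay nonnegative. Dropping nonnegative terms, we obtain
\[
u'\ge-\beta u,\qquad J'\ge-\beta J+\gamma u,\qquad F'\ge-\beta F+J .
\]
These give in turn $u\ge e^{-\beta\tau}$, $J\ge(\kappa+\gamma\tau)e^{-\beta\tau}$ and $F\ge(\kappa\tau+\gamma\tau^2/2)e^{-\beta\tau}$.
\end{proof}

\subsection*{Appendix A.5: Proof of Theorem~\ref{thm:main}}
\begin{proof}
By \eqref{eq:Gamma} and Corollary~\ref{cor:sign}, (i) implies (ii). Steps 1 and 2 show that (ii) implies (iii) for $\nu=\bar\Lambda$, and that (iii) implies (iv) for both choices of $\nu$. Step 3 shows that (i) implies (iii) for $\nu=\Lambda^{fl}$. Step 4 shows that (iv) implies (i) for both choices. Each step works equally with the inequalities reversed.

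\emph{Step 1: queue lengths.} The rates at which $Z_Q$ crosses a level upwards and downwards are equal, so
\begin{equation}\label{eq:cross}
\E[\Lambda;Z_Q=x]=r(x+1)\,\p(Z_Q=x+1),\qquad x\ge0 .
\end{equation}
Let $T(n):=\E(r(Z_Q)-r(n))^+$. Then $T(0)=\bar\Lambda$ and $T(n)-T(n+1)=m(n)\p(Z_Q>n)$. Summing \eqref{eq:cross} over $x\ge n$ gives
\[
\Gamma(n-1)=T(n)+r(n)\p(Z_Q>n)-\bar\Lambda\,\p(Z_Q>n-1),\qquad n\ge1 .
\]
Let $T^a$ be the corresponding function for the Erlang A model with arrival rate $\bar\Lambda$. That model satisfies the same relations with $\Gamma=0$. Thus $\Xi:=T-T^a$ satisfies $\Xi(0)=0$, $\Xi(n)\to0$ as $n\to\infty$, and for $n\ge1$
\begin{equation}\label{eq:Xi}
\Xi(n)+\frac{r(n)}{m(n)}\bigl(\Xi(n)-\Xi(n+1)\bigr)+\frac{\bar\Lambda}{m(n-1)}\bigl(\Xi(n)-\Xi(n-1)\bigr)=\Gamma(n-1).
\end{equation}
At a minimum $n\ge1$ of $\Xi$, this gives $\Xi(n)\ge\Gamma(n-1)$. At a maximum it gives $\Xi(n)\le\Gamma(n-1)$. Consequently, $\Gamma\ge0$ implies $\Xi\ge0$, and $\Gamma>0$ implies $\Xi(n)>0$ for all $n\ge1$. Without any assumption on the sign of $\Gamma$, we also get
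\begin{equation}\label{eq:sup}
\sup_n|\Xi(n)|\le\sup_k|\Gamma(k)| .
\end{equation}

\emph{Step 2: waiting times.} Let $g_j(t)$ be the probability that a call which takes the $j$th waiting position waits longer than $t$, and let $g_0:=0$. This wait is the minimum of the patience time and a sum of independent exponential times with rates $r(s),\dots,r(s+j-1)$. So $g_j(t)$ is nondecreasing in $j$, and $g_1(t)>0$. The backward equations are
\[
g_j'=-r(s+j)g_j+r(s+j-1)g_{j-1}.
\]
Summing and integrating them gives $r(s+j)\int_t^\infty g_j(y)\,dy=\sum_{i=1}^jg_i(t)$. By \eqref{eq:cross}, calls take the $j$th position at rate $r(s+j)\p(Z_Q=s+j)$. Therefore
\[
\bar\Lambda\,\E(W-t)^+=\E\sum_{i=1}^{(Z_Q-s)^+}g_i(t)=\frac1\theta\sum_{j\ge1}\bigl(g_j(t)-g_{j-1}(t)\bigr)\,T(s+j-1).
\]
The same formula holds for $W^a(\bar\Lambda)$ with $T^a$ in place of $T$. So Step 1 gives (iii) for $\nu=\bar\Lambda$, with strict inequality if $\Gamma>0$. For $t=0$ the formula reads $\AP=\theta\,\E W$, and likewise $\AP^a(\nu)=\theta\,\E W^a(\nu)$. Hence (iii) implies (iv). We also record that
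\begin{equation}\label{eq:APdiff}
\AP-\AP^a(\bar\Lambda)=\Xi(s)/\bar\Lambda .
\end{equation}

\emph{Step 3: the fluid rate.} Let $\alpha:=\E r_1(Z_Q)$. Flow conservation gives
\[
\bar\Lambda=\alpha+\E r_2(Z_Q),\qquad \lambda=(1-p)\alpha+(1-q)\E r_2(Z_Q).
\]
Since $r_2\le s\mu$, we have $\alpha\ge\alpha^{fl}$. Comparison with \eqref{eq:fluid} shows that
\begin{equation}\label{eq:ratediff}
\bar\Lambda-\Lambda^{fl}=\frac{p-q}{1-q}\,(\alpha-\alpha^{fl}).
\end{equation}
So $\bar\Lambda\ge\Lambda^{fl}$ if $p\ge q$, and $\bar\Lambda\le\Lambda^{fl}$ if $p\le q$. The stationary probabilities of the Erlang A model are proportional to $\nu^x/(r(1)\cdots r(x))$, so this distribution is stochastically increasing in $\nu$. As $g_j$ is nondecreasing in $j$, the same is true of $W^a(\nu)$. Under (i), replacing $\bar\Lambda$ by $\Lambda^{fl}$ can therefore only widen the gap in (iii). Together with Corollary~\ref{cor:sign}, this also completes the proof of strictness.

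\emph{Step 4: necessity.} We show that if $\kappa\ne0$, then $\AP-\AP^a(\nu)$ has the sign of $\kappa$ for some $\lambda,\mu,\theta,s$, and that the same is true of $\gamma$.

Fix $\mu$, $\theta$ and $s$, and let $\lambda\to0$. By Lemma~\ref{lem:moments},
\[
\lambda\le\bar\Lambda=O(\lambda),\qquad \p(|\Z|\ge n)=O(\lambda^n),\qquad \E(Z_Q-n)^+=O(\lambda^{n+1}).
\]
The last bound also holds for the Erlang A model with rate $\bar\Lambda$, by the case $p=q=0$ of the lemma. The balance equations give $(\lambda+r(n))\pi(ne_0)\ge\lambda\pi((n-1)e_0)$, and $\pi(0)\to1$. Thus $\varepsilon:=s\mu\theta\,\pi((s+1)e_0)$ is of exact order $\lambda^{s+1}$.

By Theorem~\ref{thm:cov} and \eqref{eq:sup}, $\sup_n|\Xi(n)|=O(\lambda^{s+1})$. The moment bounds give $\Xi(s+1)=O(\lambda^{s+2})$. So \eqref{eq:Xi} at $n=s$ becomes
\[
(1+s\mu/\theta)\,\Xi(s)=\Gamma(s-1)+O(\lambda^{s+2}).
\]
In formula \eqref{eq:cov} for $\Gamma(s-1)$, the states $z\ne(s-1)e_0$ have $|z+2e_0|\ge s+2$, so together they contribute $O(\lambda^{s+2})$.

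Now start from $z=(s-1)e_0$. With probability $e^{-\lambda t}\to1$, no fresh call arrives before time $t$. In that case nobody waits, and $m_1=0$ and $m_2=\mu$ along the whole path. Let $u(t)$ and $F(t)$ be given by \eqref{eq:scalar} with these constant coefficients. The $s-1$ customers move independently, and each is in service at time $t$ with probability $(e^{tM(0)})_{00}=u(t)$. Dominated convergence gives
\[
\Gamma(s-1)=\varepsilon\,(I_s+o(1)),\qquad I_s:=\int_0^\infty F(t)\,u(t)^{s-1}\,dt .
\]
If $I_s\ne0$, then by \eqref{eq:APdiff} the difference $\AP-\AP^a(\bar\Lambda)$ has the sign of $I_s$ for small $\lambda$, and it is of exact order $\lambda^s$. By \eqref{eq:ratediff}, $\bar\Lambda-\Lambda^{fl}=O(\lambda^{s+1})$. Since $\AP^a(\nu)$ extends to a smooth function at $\nu=0$, the difference $\AP-\AP^a(\Lambda^{fl})$ has the same sign. It remains to choose $s$ and $\mu$.

First, fix $\mu$ and let $s\to\infty$. The functions $u$ and $F$ do not depend on $s$. Near zero, $u(t)=1-\mu t+O(t^2)$ and $F(t)=\kappa t+O(t^2)$. Moreover, $F(t)/t$ is bounded, and $0\le u(t)\le e^{-ct}$ by \eqref{eq:decay}. Substituting $t=y/s$ and using dominated convergence, we get
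\[
s^2I_s\to\int_0^\infty\kappa ye^{-\mu y}\,dy=\kappa/\mu^2 .
\]
So if $\kappa\ne0$, then $I_s$ has the sign of $\kappa$ for large $s$.

Second, take $s=1$. Denote integrals over $[0,\infty)$ by hats, so that $I_1=\hat B+\hat C-\hat G$. Integrating \eqref{eq:scalar} gives $\hat b_i=p_i\hat u$, $\hat u=1/((1-q)\mu)$, and
\begin{equation}\label{eq:hat}
\begin{gathered}
(\mu+\delta_1)\hat B=\mu\hat G+k_1\hat u,\qquad (\mu+\delta_2)\hat C=-k_2\hat u,\\
(\delta_1+\delta_2)\hat G=k_2\hat B+k_1\hat C+(k_1q-k_2p)\hat u .
\end{gathered}
\end{equation}
This is a linear system for $(\hat B,\hat C,\hat G)/\hat u$. At $\mu=0$ it is nonsingular and has the solution $(p,-q,0)$. Hence $I_1/\hat u\to p-q$ as $\mu\to0$. So if $\gamma\ne0$, then $I_1$ has the sign of $\gamma$ for small $\mu$.

Thus (iv) forces $\kappa,\gamma\ge0$, and its reverse forces $\kappa,\gamma\le0$.
\end{proof}

\end{document}
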